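# High-Dimensional Gaussian Comparison: Nearly Matching Bounds with General Covariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We characterize the distance over rectangles between two centered Gaussian vectors in $\mathbb R^p$ whose correlations are unrestricted. Up to a subpolynomial factor, it equals the size of the smallest Gaussian perturbation that makes either vector dominate the other in the variances of its coordinates and of their pairwise sums and differences. This quantity is computed by a semidefinite program. The main part of the result is the lower bound, which is a quantitative converse to comparison arguments of Slepian and Sudakov–Fernique type. It implies that closeness over rectangles follows from closeness of expected maxima, and survives Kronecker products, with almost no loss. We also show that no discrepancy that examines one pair of coordinates at a time can give such a characterization. The proof coarsens graph Laplacians, one scale at a time, using test functions built from Gibbs weights.

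## 1. Introduction

Gaussian comparison inequalities are statements about the distance
$$
\mathsf D(\tilde\Sigma,\Sigma)=\sup_{A\in\mathscr R}\big|\mathbf P(\tilde G\in A)-\mathbf P(G\in A)\big|,
$$
where $\tilde G\sim\mathcal N(0,\tilde\Sigma)$, $G\sim\mathcal N(0,\Sigma)$, and $\mathscr R$ is the class of rectangles in $\mathbb R^p$. This distance is the cost of calibrating simultaneous confidence intervals with the wrong covariance matrix, and it is a basic ingredient in the theory of the multiplier bootstrap (Chernozhukov, Chetverikov and Kato, 2013). Many conditions on the two matrices are known to make it small. We ask which condition is *necessary and sufficient*.

**Prior work.** Suppose that $\Sigma$ has unit diagonal. Without conditions on the correlations, Chernozhukov, Chetverikov and Kato (2015) and Chernozhukov et al. (2022) obtained comparison bounds of order $\|\tilde\Sigma-\Sigma\|_\infty^{1/3}$ and $\|\tilde\Sigma-\Sigma\|_\infty^{1/2}$, up to logarithms. The exponent improves to 1 if the eigenvalues of $\Sigma$ are bounded below (Fang and Koike, 2021; Lopes, 2022), or if its correlations are bounded away from $\pm1$ (Chernozhukov et al., 2026). For general matrices, Lopes and Masini (2026) introduced the relative discrepancy
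$$
d(\tilde\Sigma,\Sigma)=\inf\{t>0:|\langle v,(\tilde\Sigma-\Sigma)v\rangle|\le t\langle v,\Sigma v\rangle\text{ for all }v\in\mathcal V\},
$$
where $\mathcal V=\{e_j\}\cup\{e_j\pm e_l:j<l\}$, and proved that $\mathsf D\lesssim d\log(p)\log(1+1/d)$. Chernozhukov and Koike (2026) sharpened this to $\mathsf D\lesssim d\,(\mathbf E\|G\|_\infty)^2$.

The bounds for general matrices cannot be reversed, even when $p=2$. If $\Sigma_{12}=1-\delta^2$ and $\tilde\Sigma_{12}=1-2\delta^2$, then $\mathsf D$ is of order $\delta$ while $d=1$. If $\Sigma_{12}=0$ and $\tilde\Sigma_{12}=\delta$, then $\mathsf D$ is again of order $\delta$ while $\|\tilde\Sigma-\Sigma\|_\infty^{1/2}=\sqrt\delta$. A two-sided estimate for all pairs of covariance matrices is known for total variation (Devroye, Mehrabian and Reddad, 2018). We are not aware of one for rectangles.

**Summary of results.** We define a discrepancy $d_\star$ through a semidefinite program. Theorems 2.1 and 2.2 show that
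$$
d_\star=\mathsf D^{1+o(1)}\qquad\text{whenever }\ \mathsf D\to0\ \text{ and }\ \log p=\mathsf D^{-o(1)}.
$$
For instance, if $p$ is polynomial in a sample size $n$ and $\gamma>0$, then $\mathsf D=n^{-\gamma+o(1)}$ if and only if $d_\star=n^{-\gamma+o(1)}$. In this regime, no comparison inequality can improve on Theorem 2.2 by a power of $n$, for any sequence of matrices. Corollaries 2.3 and 2.4 give consequences that do not mention $d_\star$. Proposition 2.5 shows that comparing pairs of coordinates separately determines $\mathsf D$ only up to the power $2/3$.

**Proof techniques.** By convex duality, $d_\star$ is small if $\operatorname{tr}((\tilde\Sigma-\Sigma)W)$ is small for every graph Laplacian $W$ that is nearly in equilibrium, after each vector is joined with its negative. This is a form of the duality between motions and stresses in rigidity theory (Roth and Whiteley, 1981).

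Expected Hessians of soft maxima are Laplacians, a fact that underlies the proof of the Sudakov–Fernique inequality in Chatterjee (2005). A bound on $\mathsf D$ controls these particular Laplacians, and the difficulty is to reach all the others. Given $W$, we use a Dirichlet form of Gibbs weights as a test function. Its expected Hessian cancels most of $W$ and leaves a Laplacian of much smaller trace that is still nearly in equilibrium. The test function is the derivative of a family of mixtures of maxima, by the Gumbel representation used in discrete choice theory (McFadden, 1978), and so it too is controlled by $\mathsf D$. Repeating this step reduces $W$ to a Laplacian of bounded trace, which bivariate marginals can handle.

**Outline.** Section 2 contains the statements. Section 3 derives Theorem 2.1 from two propositions, which are proved in Sections 4 and 5 with the help of standard facts listed in Section 6. Theorem 2.2 is proved in Section 7, and the remaining results in Section 8.

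**Notation and conventions.** The letter $C$ and the symbols $\lesssim$ and $\mathcal O$ refer to absolute constants. For a positive semidefinite matrix $S$, put $|v|_S=\langle v,Sv\rangle^{1/2}$. The largest absolute entry of a vector or matrix is $\|\cdot\|_\infty$. The letters $\xi$ and $\zeta$ denote independent standard Gaussian vectors, and $s_+=\max(s,0)$.

## 2. Main results

In this section, $p\ge2$, and $\Sigma,\tilde\Sigma$ are positive semidefinite $p\times p$ matrices with $\Sigma_{jj}=1$ for all $j$. Either may be singular.

### 2.1. A characterization of the rectangle distance

Define
$$
d_+(\tilde\Sigma,\Sigma)=\inf\Big\{\max_{j\le p}(\mathbf EU_j^2)^{1/2}:\ \operatorname{Var}\langle v,G+U\rangle\ge\langle v,\tilde\Sigma v\rangle\ \text{ for all }v\in\mathcal V\Big\},
$$
where $(G,U)$ ranges over centered jointly Gaussian pairs with $G\sim\mathcal N(0,\Sigma)$, and let
$$
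d_\star(\tilde\Sigma,\Sigma)=\max\{d_+(\tilde\Sigma,\Sigma),\,d_+(\Sigma,\tilde\Sigma)\}.
$$
The constraints are linear in the covariance matrix of $(G,U)$. Hence $d_+^2$ is the value of a semidefinite program with a $2p\times2p$ matrix variable and $\mathcal O(p^2)$ constraints.

**Theorem 2.1.** *If $\mathsf D(\tilde\Sigma,\Sigma)\le\delta$ for some $\delta\in(0,1]$, then for every integer $k\ge1$,*
$$
\min\{d_\star(\tilde\Sigma,\Sigma),1\}\le\big(C\log(p/\delta)\big)^{7k}\,\delta^{1-1/k}.
$$

**Theorem 2.2.** *We have $\mathsf D(\tilde\Sigma,\Sigma)\le C\,d_\star(\tilde\Sigma,\Sigma)\log p$.*

Writing $\ell=C\log(p/\delta)$ and optimizing over $k$ turns the bound in Theorem 2.1 into
$$
\delta\,\ell^7\exp\Big(8\sqrt{\log(1/\delta)\log\ell}\Big).
$$
The loss is subpolynomial but not polylogarithmic. We do not know whether the exponential factor can be removed.

Theorem 2.2 contains three familiar ways of comparing Gaussian vectors. Taking $U$ proportional to $G$ gives $d_\star\le2d$ when $d\le1/2$. Taking $U$ to be independent noise gives $d_\star\le(2\|\tilde\Sigma-\Sigma\|_\infty)^{1/2}$. Finally, any jointly Gaussian coupling gives $d_\star^2\le\max_j\mathbf E(\tilde G_j-G_j)^2$. Unlike Chernozhukov and Koike (2026), we do not replace $\log p$ by a squared Gaussian width.

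### 2.2. Expected maxima and Kronecker products

Let $X^0=(G,-G)$ and $X^1=(\tilde G,-\tilde G)$, and put
$$
\mathsf M(\tilde\Sigma,\Sigma)=\sup_{c\in\mathbb R^{2p}}\Big|\mathbf E\max_j(X^1_j+c_j)-\mathbf E\max_j(X^0_j+c_j)\Big|.
$$

**Corollary 2.3.** *If $\mathsf M(\tilde\Sigma,\Sigma)\le\varepsilon$ for some $\varepsilon\in(0,1/2]$, then for every integer $k\ge1$,*
$$
\mathsf D(\tilde\Sigma,\Sigma)\le(C\log(p/\varepsilon))^{7k}\varepsilon^{1-1/k}.
$$

**Corollary 2.4.** *If $\mathsf D(\tilde\Sigma,\Sigma)\le\delta$ for some $\delta\in(0,1]$, and $Q$ is any $n\times n$ correlation matrix, then for every integer $k\ge1$,*
$$
\mathsf D(Q\otimes\tilde\Sigma,Q\otimes\Sigma)\le\log(np)\,(C\log(p/\delta))^{7k}\delta^{1-1/k}.
$$

In both cases, passing through $\|\tilde\Sigma-\Sigma\|_\infty$ would give only the exponent $1/2$. When $n=p$, Corollary 2.4 also covers entrywise products with $Q$, which are principal submatrices of the Kronecker products. When $Q=I_n$, it says that taking $n$ independent copies costs a factor of order $\log n$, in place of the factor $n$ from the triangle inequality.

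### 2.3. Pairs of coordinates do not suffice

Let $d_2=\max_{v\in\mathcal V}\big||v|_{\tilde\Sigma}-|v|_\Sigma\big|$.

**Proposition 2.5.**

(a) *If $d_2\le1$, then $d_\star\lesssim d_2^{2/3}$, and hence $\mathsf D\lesssim d_2^{2/3}\log p$.*

(b) *For infinitely many $p$, there are correlation matrices with $\mathsf D\gtrsim p^{-2}$ for which $d_2$, and the rectangle distances between all corresponding bivariate marginals, are $\mathcal O(p^{-3})$.*

Both $d$ and $\|\tilde\Sigma-\Sigma\|_\infty$ are maxima, over pairs of coordinates, of a fixed function of $2\times2$ submatrices. Any discrepancy of this form that satisfies Theorem 2.1 for $p=2$ is at most $p^{-3+o(1)}$ in example (b), and so it violates Theorem 2.2. The discrepancy $d_\star$ escapes this because one perturbation $U$ must serve all pairs at once.

## 3. Proof of Theorem 2.1

We prove the following stronger statement about expected maxima.

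**Theorem 3.1.** *Let $p\ge2$, and let $\Sigma,\tilde\Sigma$ be positive semidefinite with diagonal entries at most 4. If $\mathsf M(\tilde\Sigma,\Sigma)\le\varepsilon$ for some $\varepsilon\in(0,1/2]$, then for every integer $k\ge1$,*
$$
d_\star(\tilde\Sigma,\Sigma)\le(C\log(p/\varepsilon))^{6k}\varepsilon^{1-1/k}.
$$

**Reduction to Theorem 3.1.** If $\tilde\Sigma_{jj}>4$ for some $j$, then the event that the $j$th coordinate is at most 1 shows $\mathsf D>0.1$, and Theorem 2.1 is trivial. Otherwise, normalize $c$ so that $\max_jc_j=0$. Then $|\max_j(X^0_j+c_j)|\le\|G\|_\infty$, and similarly for $X^1$. The sublevel sets of these maxima are rectangles in $\mathbb R^p$. Integrating distribution functions gives
$$
\mathsf M\le2r\delta+\mathbf E(\|G\|_\infty-r)_++\mathbf E(\|\tilde G\|_\infty-r)_+\qquad\text{for all }r>0.
$$
Thus $\mathsf M\le\varepsilon:=C\delta\sqrt{\log(p/\delta)}$, where we may take $\varepsilon\ge\delta$. Theorem 2.1 is trivial if $\varepsilon>1/2$, and otherwise it follows from Theorem 3.1.

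### 3.1. Laplacians and their force

Put $N=2p$, $A_i=\operatorname{Cov}(X^i)$ and $\Delta=A_1-A_0$. A *Laplacian* is an $N\times N$ matrix
$$
W=\sum_{j<l}w_{jl}(e_j-e_l)(e_j-e_l)^\top
$$
with weights $w_{jl}=w_{lj}\ge0$. We set $w_{jj}=0$.

**Definition 3.2.** The *force* of a symmetric matrix $W$ with respect to a positive semidefinite matrix $S$ is
$$
\mathsf f_S(W)=\sum_{j=1}^N|We_j|_S.
$$

To interpret this, join the points $S^{1/2}e_j$ by springs of stiffness $w_{jl}$. Then $|We_j|_S$ is the size of the net force on the $j$th point. When $S$ is nearly singular, the springs can be very stiff while the net forces stay small.

Let $D_{jl}=\langle e_j-e_l,\Delta(e_j-e_l)\rangle$, so that $\operatorname{tr}(\Delta W)=\sum_{j<l}w_{jl}D_{jl}$. Under the assumptions of Theorem 3.1, send all offsets except $c_j=c_l=0$ to $-\infty$. Since $\mathbf E\max(X^i_j,X^i_l)=|e_j-e_l|_{A_i}/\sqrt{2\pi}$, this gives $|D_{jl}|\le8\sqrt{2\pi}\,\varepsilon$. Hence every Laplacian satisfies
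$$
|\operatorname{tr}(\Delta W)|\le11\,\varepsilon\operatorname{tr}W.\tag{3.1}
$$
Our task is to replace the trace in (3.1) by the force. Put
$$
S=A_0+A_1+\varepsilon^2I_N,\qquad L=\log(N/\varepsilon),
$$
and for $m\ge1$ define
$$
a(m)=\sup\{|\operatorname{tr}(\Delta W)|:\ W\text{ a Laplacian},\ \mathsf f_S(W)\le1,\ \operatorname{tr}W\le m\}.
$$

**Proposition 3.3 (coarsening).** *Under the assumptions of Theorem 3.1, if $m,\lambda\ge1$ and $\lambda m\le1/\varepsilon$, then*
$$
a(\lambda m)\le CL^3\big(a(m)+\lambda^{3/2}\varepsilon\big).
$$

The essential feature is that the coefficient of $a(m)$ does not depend on $\lambda$.

**Proposition 3.4 (duality).** *Suppose that $\eta>0$ and every Laplacian satisfies*
$$
|\operatorname{tr}(\Delta W)|\le\eta\big(\mathsf f_{A_0}(W)+\mathsf f_{A_1}(W)+\eta\operatorname{tr}W\big).\tag{3.2}
$$
*Then $d_\star(\tilde\Sigma,\Sigma)\le9\eta$.*

### 3.2. Concluding the proof of Theorem 3.1

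Take $\lambda=\varepsilon^{-1/(2k)}$. By (3.1), Proposition 3.3 and induction,
$$
a(\lambda^i)\le11(2CL^3)^i\lambda^{3/2}\varepsilon\qquad\text{for }0\le i\le2k.
$$
After enlarging $C$, we get $a(1/\varepsilon)\le\eta:=(CL)^{6k}\varepsilon^{1-1/k}$, and also $\eta\ge3\varepsilon$.

Dividing a nonzero Laplacian $W$ by $\mathsf f_S(W)+\varepsilon\operatorname{tr}W$ makes it admissible in the definition of $a(1/\varepsilon)$. Therefore
$$
|\operatorname{tr}(\Delta W)|\le\eta\big(\mathsf f_S(W)+\varepsilon\operatorname{tr}W\big).
$$
Since $\|We_j\|_2\le2W_{jj}$, we have $\mathsf f_S(W)\le\mathsf f_{A_0}(W)+\mathsf f_{A_1}(W)+2\varepsilon\operatorname{tr}W$. So (3.2) holds, and Proposition 3.4 completes the proof. ∎

## 4. Proof of Proposition 3.3: coarsening a Laplacian

Fix a Laplacian $W$ with $\mathsf f_S(W)\le1$ and $\operatorname{tr}W\le\lambda m$. Put
$$
\sigma=\frac1m,\qquad f_j=|We_j|_S,\qquad h=\frac1{400\lambda\log N}.
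$$
For $t\in[0,1]$, let $Y_t\sim\mathcal N(0,S_t)$, where
$$
S_t=S+h\big((1-t)A_0+tA_1\big),
$$
so that $S\preceq S_t\preceq2S$. For a function $F$ on $\mathbb R^N$, write $\bar{\mathbf E}F=\int_0^1\mathbf EF(Y_t)\,dt$.

### 4.1. Gibbs weights and regular indices

Let $\mu$ be a probability vector with positive entries. On the subspace $\sum_jb_j=0$, the function
$$
b\mapsto\bar{\mathbf E}\log\sum_je^{y_j/\sigma+b_j}-\langle\mu,b\rangle
$$
is strictly convex and at least $\max_jb_j-\langle\mu,b\rangle$. It therefore has a unique minimizer, which depends continuously on $\mu$. For this $b$, define
$$
z_j=\frac{e^{y_j/\sigma+b_j}}{\mu_j},\qquad\mathsf Z=\sum_j\mu_jz_j,\qquad\nu_j=\frac{z_j}{\mathsf Z},\qquad\pi_j=\mu_j\nu_j.
$$
The Gibbs weights $\pi_j$ are log-concave functions of $y$ that sum to 1. The first-order condition for $b$ says that $\bar{\mathbf E}\pi_j=\mu_j$. Thus $\bar{\mathbf E}_jF=\bar{\mathbf E}(\nu_jF)$ defines a probability measure $\bar{\mathbf P}_j$.

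Each $\bar{\mathbf P}_j$ is a mixture over $t$ of log-concave measures, but it need not be log-concave itself. The next lemma will show that for most $j$, the mixed measures are close to one another.

**Lemma 4.1.** *If $\varphi_1,\dots,\varphi_n$ are nonnegative log-concave functions on $\mathbb R^N$ that sum to 1, then*
$$
\sum_{i=1}^n\Big|\frac d{dt}\mathbf E\varphi_i(Y_t)\Big|\le2h\log n.
$$

*Proof.* Write $Y_t=S_t^{1/2}\xi$ and $\alpha_i=\mathbf E\varphi_i(Y_t)$, and discard the indices with $\alpha_i=0$. Let $\mathfrak m_i$ and $\mathfrak S_i$ be the mean and covariance of $\xi$ after its law is reweighted by $\varphi_i(Y_t)/\alpha_i$. The matrix $\Gamma=hS_t^{-1/2}\Delta S_t^{-1/2}$ has operator norm at most $h$, because $\pm\Delta\preceq S_t$. Differentiating the Gaussian density gives
$$
\frac d{dt}\mathbf E\varphi_i(Y_t)=\frac{\alpha_i}2\Big(\langle\mathfrak m_i,\Gamma\mathfrak m_i\rangle-\operatorname{tr}\big(\Gamma(I-\mathfrak S_i)\big)\Big).
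$$
By Lemma 6.1(a), $I-\mathfrak S_i\succeq0$ and $\|\mathfrak m_i\|_2^2\le2\log(1/\alpha_i)$. Also, $\mathbf E\|\xi\|_2^2=N$ gives
$$
\sum_i\alpha_i\operatorname{tr}(I-\mathfrak S_i)=\sum_i\alpha_i\|\mathfrak m_i\|_2^2.
$$
So the sum in the statement is at most $2h\sum_i\alpha_i\log(1/\alpha_i)\le2h\log n$. ∎

A *slab* is a set $\{y:\langle v,y\rangle\in\mathcal I\}$, where $\mathcal I$ is a closed interval, possibly all of $\mathbb R$. Define
$$
\omega_j=\sup_{B\text{ a slab}}\ \sup_{t,t'}\big|\mathbf E(\pi_j\mathbf 1_B)(Y_t)-\mathbf E(\pi_j\mathbf 1_B)(Y_{t'})\big|,\qquad\chi_j=\Big(1-\frac{10\omega_j}{\mu_j}\Big)_+.
$$
We call $j$ *regular* if $\chi_j>0$.

Given one slab for each $j$, split $\pi_j$ over that slab and the two half-spaces outside it. Lemma 4.1 applies to the resulting $3N$ functions. Integrating in $t$ gives $\sum_j\omega_j\le2h\log(3N)\le4h\log N$, and therefore
$$
\sum_j\mu_j(1-\chi_j)\le\frac1{10\lambda}.\tag{4.1}
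$$

**Lemma 4.2.** *Let $j$ be regular, let $s$ be an affine function, and let $\theta>0$. If $\bar{\mathbf P}_j(|s|\le\theta)\ge0.9$, then $\bar{\mathbf P}_j(|s|>r\theta)\le2^{-r/2}$ for all $r\ge1$.*

*Proof.* Let $B=\{|s|\le\theta\}$. Since $\omega_j<\mu_j/10$, for every $t$ we have $\mathbf E(\pi_j\mathbf 1_B)(Y_t)\ge0.8\mu_j$ and $\mathbf E\pi_j(Y_t)\le1.1\mu_j$. So the law of $Y_t$ reweighted by $\pi_j$, which is log-concave, gives $B$ probability at least $2/3$. Lemma 6.1(b) yields the tail bound for each of these laws, and hence for their mixture $\bar{\mathbf P}_j$. ∎

### 4.2. Choosing $\mu$

Let $\mathcal D$ be the set of probability vectors satisfying
$$
5\mu_j\ge\frac1N+f_j+\frac{\sigma W_{jj}}\lambda\qquad\text{for all }j.\tag{4.2}
$$
The right side sums to at most 3, so $\mathcal D$ is nonempty, compact and convex. For $\mu\in\mathcal D$, define
$$
s_{jl}=\log\frac{\nu_l}{\nu_j},\qquad\kappa_{jl}=-\bar{\mathbf E}_js_{jl},\qquad\mathcal K_j=\sigma\sum_lw_{jl}\kappa_{jl},\qquad\mathcal B_j=\sigma\sum_lw_{jl}(1-\chi_j\chi_l).
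$$
Let $\psi(s)=\min(s^2,|s|)$. Since $\bar{\mathbf E}_je^{s_{jl}}=1$ and $\psi(s)\le3(e^s-1-s)$, we have
$$
0<\bar{\mathbf E}_j\psi(s_{jl})\le3\kappa_{jl}\qquad\text{for }j\ne l.\tag{4.3}
$$
Next, $\sigma s_{jl}(y)$ equals $y_l-y_j$ plus a constant that is antisymmetric in $(j,l)$. This gives the two identities
$$
\sigma\sum_lw_{jl}s_{jl}(y)=\bar{\mathbf E}_j(Wy)_j-(Wy)_j-\mathcal K_j,\qquad\sum_j\mathcal K_j=\sum_j\bar{\mathbf E}_j(Wy)_j.\tag{4.4}
$$
The variance of $(WY_t)_j$ is at most $2f_j^2$, and $\nu_j\le5N$. Hence
$$
\bar{\mathbf P}_j\big(|(Wy)_j|>rf_j\big)\le10Ne^{-r^2/4},\qquad\bar{\mathbf E}_j|(Wy)_j|\le C_1f_j\sqrt L,\tag{4.5}
$$
for an absolute constant $C_1$. From (4.4) and (4.5), and from (4.1) and (4.2), respectively,
$$
\sum_j\mathcal K_j\le C_1\sqrt L,\qquad\sum_j\mathcal B_j\le2\sigma\sum_jW_{jj}(1-\chi_j)\le1.\tag{4.6}
$$

Both $\mathcal K_j$ and $\mathcal B_j$ are continuous in $\mu$. For $\mathcal B_j$, this holds because $\pi_j$ is Lipschitz in $b$ uniformly in $y$, so that $\omega_j$ is continuous. By (4.6), the right side of (4.7) below sums over $j$ to at most 1. Adding a common nonnegative number to its entries so that they sum to 1 defines a continuous map from $\mathcal D$ to itself. Brouwer's theorem provides a fixed point $\mu\in\mathcal D$, and it satisfies
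$$
\mu_j\ge\frac15\Big(\frac1N+f_j+\frac{\sigma W_{jj}}\lambda+\frac{\mathcal K_j}{C_1\sqrt L}+\mathcal B_j\Big)\qquad\text{for all }j.\tag{4.7}
$$
We use this $\mu$ for the rest of the section.

### 4.3. Two test functions

Put $w'_{jl}=\chi_j\chi_lw_{jl}$, and define
$$
F_0=\sigma\log\mathsf Z,\qquad F_1=\sigma^2\sum_{j<l}w'_{jl}\frac{(\nu_j-\nu_l)^2}{\nu_j+\nu_l}.
$$
Both functions are smooth, with bounded first and second derivatives.

**Lemma 4.3.** *We have*
$$
|\operatorname{tr}(\Delta\bar{\mathbf E}\nabla^2F_0)|\lesssim\lambda^{1/2}L^{1/2}\varepsilon\qquad\text{and}\qquad|\operatorname{tr}(\Delta\bar{\mathbf E}\nabla^2F_1)|\lesssim\lambda^{3/2}L^{5/2}\varepsilon.
$$

*Proof.* Write $\mathsf TF=\mathbf EF(Y_1)-\mathbf EF(Y_0)$. Gaussian interpolation gives
$$
\mathsf TF_i=\frac h2\operatorname{tr}(\Delta\bar{\mathbf E}\nabla^2F_i),\qquad i=0,1.\tag{4.8}
$$
We may represent $Y_0$ and $Y_1$ as $\sqrt h\,X^0$ and $\sqrt h\,X^1$ plus a common independent $\mathcal N(0,S)$ vector. Conditioning on that vector shows that $|\mathsf TF|\le\sqrt h\,\varepsilon$ whenever $F(y)=\max_j(y_j+c_j)$.

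We extend this bound to a larger class. If $E,E'$ are independent standard exponential variables, then
$$
\Lambda(x,x'):=\mathbf E\max(Ex,E'x')=x+x'-\frac{xx'}{x+x'}\qquad\text{for }x,x'>0.
$$
Let $V$ be a nonnegative linear combination of the functions $z_j$ and $\Lambda(z_j,z_l)$. By discretizing $E$ and $E'$, we can approximate $\mathsf Z+V$, with uniformly small relative error, by finite sums $\sum_ie^{M_i(y)/\sigma}$. Here each $M_i$ is the maximum of one or two shifted coordinates of $y$. If $\mathfrak g_i$ are independent centered standard Gumbel variables, then
$$
\sigma\log\sum_ie^{M_i(y)/\sigma}=\mathbf E\max_i\big(M_i(y)+\sigma\mathfrak g_i\big),
$$
which is a mixture of functions of the form $\max_j(y_j+c_j)$. Consequently,
$$
|\mathsf T\log(\mathsf Z+V)|\le\sqrt h\,\varepsilon/\sigma.\tag{4.9}
$$
Taking $V=0$ and using (4.8) proves the first claim.

Now suppose also that $V\le\mathsf Z$. By (4.9), the function $\theta\mapsto\mathsf T\log(1+\theta V/\mathsf Z)$ is at most $2\sqrt h\,\varepsilon/\sigma$ in absolute value on $[0,1/2]$. On this interval, it differs by at most $2^{-n}$ from its Taylor polynomial of degree $n$ at 0. Its derivative at 0 is $\mathsf T(V/\mathsf Z)$. Choose $n\lesssim L$ with $2^{-n}\le\sqrt h\,\varepsilon$, which is possible because $\lambda\le1/\varepsilon$. Lemma 6.2 then gives
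$$
|\mathsf T(V/\mathsf Z)|\lesssim L^2\sqrt h\,\varepsilon/\sigma.
$$
Finally, $F_1=5\lambda\sigma(4V_1-3V_2)/\mathsf Z$, where
$$
V_1=\frac\sigma{5\lambda}\sum_{j<l}w'_{jl}\Lambda(z_j,z_l),\qquad V_2=\frac\sigma{5\lambda}\sum_{j<l}w'_{jl}(z_j+z_l).
$$
By (4.2), $V_1\le V_2\le\mathsf Z$. So $|\mathsf TF_1|\lesssim\lambda L^2\sqrt h\,\varepsilon$, and (4.8) proves the second claim. ∎

We next compute derivatives. Let $g(s)=1-4(1+e^{-s})^{-2}$, so that
$$
\partial_x\frac{(x-x')^2}{x+x'}=g\Big(\log\frac{x'}x\Big),\qquad\partial_x\partial_{x'}\frac{(x-x')^2}{x+x'}=-\frac{8xx'}{(x+x')^3}.
$$
Define
$$
q_j=\sigma\nu_j\sum_lw'_{jl}\,g(s_{jl}),\qquad\bar q=\sum_jq_j.
$$
The function $\mathsf ZF_1$ is homogeneous of degree one in $(z_1,\dots,z_N)$, so Euler's identity gives $\bar q=F_1/\sigma$. Differentiating in $y$, we find
$$
\partial_jF_0=\pi_j,\qquad\partial_jF_1=q_j-\bar q\pi_j,\tag{4.10}
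$$
and, for $j\ne l$,
$$
\partial_j\partial_lF_0=-\frac{\pi_j\pi_l}\sigma,\qquad
\partial_j\partial_lF_1=-w'_{jl}\frac{8\nu_j^2\nu_l^2}{(\nu_j+\nu_l)^3}-\frac{q_j\pi_l+q_l\pi_j-2\bar q\pi_j\pi_l}\sigma.\tag{4.11}
$$
Since $|g|\le3$, we always have
$$
|q_j|\le3\sigma W_{jj}\nu_j\le15\lambda\pi_j.\tag{4.12}
$$
The smallness of the force of $W$ allows us to remove $\lambda$ from this bound, outside a negligible set.

**Lemma 4.4.** *Let $K=C_2L^{5/2}$, where $C_2$ is a sufficiently large absolute constant. Put $R_j=(|q_j|-K\pi_j)_+$ and $\bar R=\sum_jR_j$. Then $\bar{\mathbf E}\bar R\le3\lambda\varepsilon^3$ and $\bar{\mathbf E}\bar R^2\le45$.*

*Proof.* If $j$ is not regular, then $q_j=0$. So let $j$ be regular. For $l\ne j$, choose $\theta>0$ with $\psi(\theta)=30\kappa_{jl}$. By (4.3), $\bar{\mathbf P}_j(|s_{jl}|\le\theta)\ge0.9$. Apply Lemma 4.2 with $r=CL$, and note that $\psi(r\theta)\le r^2\psi(\theta)$. Together with (4.5) and a union bound, this shows that with $\bar{\mathbf P}_j$-probability at least $1-\varepsilon^3$,
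$$
\psi(s_{jl})\lesssim L^2\kappa_{jl}\ \text{ for all }l,\qquad\text{and}\qquad|(Wy)_j|\lesssim f_j\sqrt L.
$$
Since $g(0)=0$ and $g'(0)=-1$, we have $|g(s)+s|\lesssim\psi(s)$. On the event above, (4.4), (4.5) and (4.7) therefore give
$$
\frac{|q_j|}{\nu_j}\lesssim\Big|\sigma\sum_lw_{jl}s_{jl}\Big|+\sigma\sum_lw_{jl}\psi(s_{jl})+\mathcal B_j\lesssim f_j\sqrt L+L^2\mathcal K_j+\mathcal B_j\lesssim L^{5/2}\mu_j.
$$
So $R_j=0$ on this event, and (4.12) yields $\bar{\mathbf E}R_j\le3\sigma W_{jj}\varepsilon^3$. Summing over $j$ proves the first bound. The second follows from $\bar R\le15\lambda$ and $\lambda\le1/\varepsilon$. ∎

### 4.4. Concluding the proof of Proposition 3.3

Let $F=4KF_0-F_1$, and let $W^\circ$ be the Laplacian with weights
$$
w^\circ_{jl}=\sigma^{-1}\bar{\mathbf E}\big(R_j\pi_l+R_l\pi_j+2\bar R\pi_j\pi_l\big).
$$
Lemma 4.4 gives $\operatorname{tr}W^\circ\le12\lambda m\varepsilon^3\lesssim1$. As $S$ has bounded diagonal, we also have $\mathsf f_S(W^\circ)\lesssim1$. We claim that
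$$
W^\sharp=W+\bar{\mathbf E}\nabla^2F+W^\circ
$$
is a Laplacian with trace $\mathcal O(L^3m)$ and force $\mathcal O(L^3)$.

*Signs.* By (4.10), $\sum_j\partial_jF$ is constant, so the rows of $W^\sharp$ sum to zero. Put
$$
\rho_{jl}=\bar{\mathbf E}\frac{8\nu_j^2\nu_l^2}{(\nu_j+\nu_l)^3}=\bar{\mathbf E}\Big[\frac{\nu_j+\nu_l}2\big(1-\tanh^2(s_{jl}/2)\big)^2\Big].
$$
Using $\bar{\mathbf E}\nu_j=1$, the inequality $\tanh^2(s/2)\le\psi(s)$, and (4.3), we get
$$
0\le1-\rho_{jl}\le3(\kappa_{jl}+\kappa_{lj}).\tag{4.13}
$$
Since $|q_j|\le K\pi_j+R_j$ and $|\bar q|\le K+\bar R$,
$$
\bar{\mathbf E}|q_j\pi_l+q_l\pi_j-2\bar q\pi_j\pi_l|\le4K\,\bar{\mathbf E}(\pi_j\pi_l)+\sigma w^\circ_{jl}.
$$
Hence (4.11) shows that, for $j\ne l$,
$$
0\le-W^\sharp_{jl}\le w_{jl}(1-\chi_j\chi_l\rho_{jl})+\frac{8K}\sigma\bar{\mathbf E}(\pi_j\pi_l)+2w^\circ_{jl}.\tag{4.14}
$$
In particular, $W^\sharp$ is a Laplacian.

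*Trace.* We have $1-\chi_j\chi_l\rho_{jl}\le(1-\chi_j\chi_l)+(1-\rho_{jl})$. Summing (4.14) and using (4.13) and (4.6) gives
$$
\operatorname{tr}W^\sharp\le\frac1\sigma\Big(\sum_j\mathcal B_j+6\sum_j\mathcal K_j+8K\Big)+2\operatorname{tr}W^\circ\lesssim Km.
$$

*Force.* Fix $t$ and write $Y_t=S_t^{1/2}\xi$. Gaussian integration by parts gives
$$
|\mathbf E\nabla\partial_jF(Y_t)|_{S_t}=\big\|\mathbf E[\xi\,\partial_jF(Y_t)]\big\|_2=\mathbf E[\langle u_j,\xi\rangle\,\partial_jF(Y_t)]
$$
for suitable unit vectors $u_j$. By (4.10), $\sum_j|\partial_jF|\le6K+2\bar R$. Also $\mathbf E\max_j\langle u_j,\xi\rangle^2\lesssim L$ and $S\preceq S_t$. Sum over $j$, integrate over $t$, and apply the Cauchy–Schwarz inequality with Lemma 4.4. This gives $\mathsf f_S(\bar{\mathbf E}\nabla^2F)\lesssim K\sqrt L$, and so $\mathsf f_S(W^\sharp)\lesssim L^3$.

The claim is proved, and it implies $|\operatorname{tr}(\Delta W^\sharp)|\lesssim L^3a(m)$. Lemma 4.3 gives $|\operatorname{tr}(\Delta\bar{\mathbf E}\nabla^2F)|\lesssim L^3\lambda^{3/2}\varepsilon$, and (3.1) gives $|\operatorname{tr}(\Delta W^\circ)|\lesssim\varepsilon$. Adding these three bounds controls $|\operatorname{tr}(\Delta W)|$ as required. ∎

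## 5. Proof of Proposition 3.4: constructing the perturbation

By symmetry, it is enough to bound $d_+(\tilde\Sigma,\Sigma)$.

*Removing $\mathsf f_{A_1}$ from (3.2).* We use a squaring operation familiar from Laplacian solvers (Peng and Spielman, 2014). Let $W$ be a Laplacian, and let $\Theta=\operatorname{diag}(\theta_j)$, where $\theta_j\ge0$ and $\theta_jW_{jj}\le1$. Then $W_2=2W-W\Theta W$ is a Laplacian, with weights
$$
w_{jl}(2-\theta_jW_{jj}-\theta_lW_{ll})+\sum_i\theta_iw_{ji}w_{il},
$$
and $\operatorname{tr}W_2\le2\operatorname{tr}W$. The matrix $\Pi=I-\Theta W$ is stochastic, and $W_2e_j=We_j+\sum_i\Pi_{ij}We_i$. So each force of $W_2$ is at most twice the corresponding force of $W$.

Write $f_j=|We_j|_{A_0}$ and $\tilde f_j=|We_j|_{A_1}$. Applying (3.2) to both $W$ and $W_2$ gives
$$
\sum_j\theta_j(\tilde f_j^2-f_j^2)=\operatorname{tr}(\Delta W\Theta W)\le4\eta\big(\mathsf f_{A_0}(W)+\mathsf f_{A_1}(W)+\eta\operatorname{tr}W\big).
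$$
Let $J=\{j:\tilde f_j>2f_j+16\eta W_{jj}\}$. Take $\theta_j=16\eta/\tilde f_j$ on $J$ and $\theta_j=0$ elsewhere. The left side is then at least $12\eta\sum_{j\in J}\tilde f_j$. Therefore
$$
\mathsf f_{A_1}(W)\le2\mathsf f_{A_0}(W)+16\eta\operatorname{tr}W+\tfrac13\big(\mathsf f_{A_0}(W)+\mathsf f_{A_1}(W)+\eta\operatorname{tr}W\big),
$$
which gives $\mathsf f_{A_1}(W)\le4\mathsf f_{A_0}(W)+25\eta\operatorname{tr}W$. With $\tau=6\eta$, it follows from (3.2) that every Laplacian satisfies
$$
\operatorname{tr}(\Delta W)\le2\tau\,\mathsf f_{A_0}(W)+\tau^2\operatorname{tr}W.\tag{5.1}
$$

*Minimax.* Let $x_j=A_0^{1/2}e_j$. Then
$$
\tau\,\mathsf f_{A_0}(W)=\max\Big\{\sum_{j<l}w_{jl}\langle x_j-x_l,u_j-u_l\rangle:\ \|u_j\|_2\le\tau\text{ for all }j\Big\}.
$$
Apply the minimax theorem to (5.1), with the weights ranging over the simplex $\sum_{j<l}w_{jl}=1$. It provides vectors $u_j$ of norm at most $\tau$ such that
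$$
D_{jl}\le2\langle x_j-x_l,u_j-u_l\rangle+2\tau^2\qquad\text{for all }j\ne l.\tag{5.2}
$$
Let $j'=j\pm p$ be the index paired with $j$, so that $x_{j'}=-x_j$ and $D_{j'l'}=D_{jl}$. Replacing $u_j$ by $(u_j-u_{j'})/2$ preserves (5.2) and ensures $u_{j'}=-u_j$.

For $j\le p$, set $G_j=\langle x_j,\xi\rangle$ and $U_j=\langle u_j,\xi\rangle+\tau\zeta_j$. Using (5.2) for the pairs $(j,l)$, $(j,l')$ and $(j,j')$, we obtain $\operatorname{Var}\langle v,G+U\rangle\ge\langle v,\tilde\Sigma v\rangle$ for $v=e_j-e_l$, $e_j+e_l$ and $2e_j$, respectively. Hence $d_+(\tilde\Sigma,\Sigma)\le\sqrt2\,\tau\le9\eta$. ∎

## 6. Background results

**Lemma 6.1.**

(a) *Let $0\le\varphi\le1$ be log-concave, with $\alpha=\mathbf E\varphi(\xi)>0$. After the law of $\xi$ is reweighted by $\varphi/\alpha$, its mean $\mathfrak m$ and covariance $\mathfrak S$ satisfy $\|\mathfrak m\|_2^2\le2\log(1/\alpha)$ and $\mathfrak S\preceq I$.*

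(b) *If $s$ is a real random variable with a log-concave law and $\mathbf P(|s|\le\theta)\ge2/3$, then $\mathbf P(|s|>r\theta)\le2^{-r/2}$ for all $r\ge1$.*

The mean bound follows from Jensen's inequality, since $e^{\|\mathfrak m\|_2^2}\le\alpha^{-1}\mathbf Ee^{\langle\mathfrak m,\xi\rangle}$. The covariance bound is from Brascamp and Lieb (1976), and part (b) is Borell's lemma (Borell, 1974).

**Lemma 6.2** (Markov's inequality; see Borwein and Erdélyi, 1995). *A polynomial $P$ of degree at most $n$ satisfies $|P'(0)|\le4n^2\max_{[0,1/2]}|P|$.*

**Lemma 6.3** (Nazarov, 2003; Chernozhukov, Chetverikov and Kato, 2017). *Let $X$ be a Gaussian vector in $\mathbb R^N$, $N\ge2$, with all variances at least $1/4$. Then, for all $\beta,\beta'\in\mathbb R^N$,*
$$
|\mathbf P(X\le\beta)-\mathbf P(X\le\beta')|\lesssim\|\beta-\beta'\|_\infty\sqrt{\log N}.
$$

For the last two lemmas, let $P=\{z\in\mathbb R^N:\langle x_j,z\rangle\le\beta_j\text{ for }j\le N\}$, where $N\ge2$ and $x_1,\dots,x_N$ are linearly independent. Let $\theta_{jl}$ be the angle between $x_j$ and $x_l$, and let $\mathcal E_{jl}$ be the intersection of the $j$th and $l$th facets. Write $\mathcal A_j(P)$ and $\mathcal A_{jl}$ for the integrals of the standard Gaussian density over the $j$th facet and over $\mathcal E_{jl}$, with respect to Hausdorff measure of dimension $N-1$ and $N-2$.

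**Lemma 6.4.** *At $x=0$, we have $\sum_j\|\nabla_x\mathcal A_j(P-x)\|_2\lesssim\log N$.*

*Proof.* The facet sensitivity bound of Lopes and Masini (2026, Proposition 3.5(a)), which they derive from Gao and Zhang (2026), includes the inequality
$$
\sum_j\mathcal A_j(P)\,\big\|\nabla_x\log\mathcal A_j(P-x)|_{x=0}\big\|_2^2\lesssim(\log N)^{3/2}.
$$
Lemma 6.3, applied with unit normals, gives $\sum_j\mathcal A_j(P)\lesssim(\log N)^{1/2}$. Now use the Cauchy–Schwarz inequality. ∎

The next lemma adapts the expanded edges of Lopes and Masini (2026, Lemma 9.3). Using circular sectors retains the contribution of nearly opposite normals.

**Lemma 6.5.** *We have $\sum_{j<l}\theta_{jl}\mathcal A_{jl}\lesssim\log N$.*

*Proof.* Let $r=2\sqrt{\log N}$. All points of $\mathcal E_{jl}$ have the same projection onto the span of $x_j$ and $x_l$. If this projection has norm greater than $r$, then $\mathcal A_{jl}\le N^{-2}$, so such pairs contribute $\mathcal O(1)$ in total.

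For any other pair, let $\mathcal C_{jl}$ be the set of vectors of norm at most $1/r$ that are strictly positive combinations of $x_j$ and $x_l$. This sector has area $\theta_{jl}/(2r^2)$. Moving from $z\in\mathcal E_{jl}$ to $z+u$ with $u\in\mathcal C_{jl}$ multiplies the Gaussian density by at least $e^{-2}$. Hence
$$
\theta_{jl}\mathcal A_{jl}\le2e^2r^2\,\mathbf P(\xi\in\mathcal E_{jl}+\mathcal C_{jl}).
$$
These events are disjoint. Indeed, $z$ is the point of $P$ nearest to $z+u$, and $u$ determines $\{j,l\}$ by linear independence. Summing completes the proof. ∎

## 7. Proof of Theorem 2.2

Let $\delta>d_\star(\tilde\Sigma,\Sigma)$. We may assume that $\delta$ is below a small absolute constant. The constraints with $v=e_j$ give $|\tilde\Sigma_{jj}^{1/2}-1|\le\delta$. It suffices to compare $X^0$ and $X^1$ on orthants $\{y\le\beta\}$ in $\mathbb R^N$, where $N=2p$.

In this section, let $Y_t\sim\mathcal N(0,S_t)$ with $S_t=(1-t)A_0+tA_1+\delta^2I$. By Lemma 6.3, adding $\delta\zeta$ to $X^0$ or $X^1$ changes orthant probabilities by $\mathcal O(\delta\log N)$. Also,
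$$
\frac d{dt}\mathbf P(Y_t\le\beta)=\tfrac12\operatorname{tr}(\Delta H),\qquad\text{where }H=\nabla_\beta^2\,\mathbf P(Y_t\le\beta).
$$
So it is enough to prove, for $t\in(0,1)$, that
$$
|\operatorname{tr}(\Delta H)|\lesssim\frac{\delta\log N}{\sqrt{t(1-t)}}.\tag{7.1}
$$

Fix $t$ and write $\mathsf f=\mathsf f_{S_t}$. Every symmetric matrix $M$ satisfies $\delta\sum_j|M_{jj}|\le\mathsf f(M)$. Let $\mathcal W$ be the cone generated by the matrices $vv^\top$ with $v=e_j$ or $v=e_j\pm e_l$ in $\mathbb R^N$. Choose $U$ feasible for $d_+(\tilde\Sigma,\Sigma)$ with $\max_j\mathbf EU_j^2\le\delta^2$, and put $\hat U=(U,-U)$. For $W\in\mathcal W$,
$$
\operatorname{tr}(A_1W)\le\mathbf E\langle X^0+\hat U,W(X^0+\hat U)\rangle\le\operatorname{tr}(A_0W)+2\delta\,\mathsf f_{A_0}(W)+2\delta^2\operatorname{tr}W.
$$
The same holds with the two vectors exchanged. Since $(1-t)A_0\preceq S_t$ and $tA_1\preceq S_t$, we obtain
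$$
|\operatorname{tr}(\Delta W)|\le\frac{4\delta\,\mathsf f(W)}{\sqrt{t(1-t)}}\qquad\text{for all }W\in\mathcal W.
$$
Thus (7.1) follows once we write $H$ as a difference of two members of $\mathcal W$ with force $\mathcal O(\log N)$.

Apply the notation of Section 6 with $x_j=S_t^{1/2}e_j$. We have $\|x_j\|_2=1+\mathcal O(\delta)$, and $S_t\succeq\delta^2I$ gives $\sin\theta_{jl}\ge\delta/2$. A change of variables shows that
$$
\partial_{\beta_j}\mathbf P(Y_t\le\beta)=\frac{\mathcal A_j(P)}{\|x_j\|_2},\qquad H_{jl}=\frac{\mathcal A_{jl}}{\|x_j\|_2\|x_l\|_2\sin\theta_{jl}}\quad(j\ne l).
$$
Replacing $\beta$ by $\beta-S_t^{1/2}x$ replaces $P$ by $P-x$. So Lemma 6.4 gives $\mathsf f(H)\lesssim\log N$.

Now write $H=W'-W+\operatorname{diag}(r_1,\dots,r_N)$, where
$$
W=\sum_{j<l:\ \theta_{jl}\le\pi/2}H_{jl}(e_j-e_l)(e_j-e_l)^\top,\qquad W'=\sum_{j<l:\ \theta_{jl}>\pi/2}H_{jl}(e_j+e_l)(e_j+e_l)^\top.
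$$
If $\theta_{jl}>\pi/2$, then $\|x_j+x_l\|_2\le2\cos(\theta_{jl}/2)+\mathcal O(\delta)\lesssim\sin\theta_{jl}$. So Lemma 6.5 gives $\mathsf f(W')\lesssim\log N$, and the matrix $H'=H-W'$ also has $\mathsf f(H')\lesssim\log N$.

The $j$th diagonal entry of the identity $S_t\operatorname{diag}(r)=S_tH'+S_tW$ reads
$$
r_j\|x_j\|_2^2=\langle e_j,S_tH'e_j\rangle+\sum_{l\ne j:\ \theta_{jl}\le\pi/2}H_{jl}\langle x_j,x_j-x_l\rangle.
$$
In the last sum, $|\langle x_j,x_j-x_l\rangle|\lesssim\theta_{jl}\sin\theta_{jl}+\delta$. By Lemma 6.5, and because $W_{jj}=r_j-H'_{jj}$,
$$
\sum_j|r_j|\lesssim\log N+\delta\operatorname{tr}W\le\log N+\delta\sum_j|r_j|+\mathsf f(H').
$$
As $\delta$ is small, this yields $\sum_j|r_j|\lesssim\log N$, and then $\mathsf f(W)\lesssim\log N$. Splitting $\operatorname{diag}(r)$ into its positive and negative parts gives the required decomposition of $H$. ∎

## 8. Proofs of Corollaries 2.3 and 2.4 and Proposition 2.5

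*Proof of Corollary 2.3.* The assumption gives $\mathbf E|\tilde G_j|\le\mathbf E|G_j|+1/2$, so $\tilde\Sigma_{jj}\le4$. Now combine Theorems 3.1 and 2.2. ∎

*Proof of Corollary 2.4.* Let $(G,U)$ be feasible for $d_+(\tilde\Sigma,\Sigma)$, and put $T=\operatorname{Cov}(G+U)$. Let $(G^i,U^i)_{i\le n}$ be jointly Gaussian with covariance $Q\otimes\operatorname{Cov}((G,U))$. For all $i,i',j,l$,
$$
\operatorname{Var}\big((G^i+U^i)_j\pm(G^{i'}+U^{i'})_l\big)=\frac{1\pm Q_{ii'}}2|e_j+e_l|_T^2+\frac{1\mp Q_{ii'}}2|e_j-e_l|_T^2.
$$
The coefficients are nonnegative. The same formula with $\tilde\Sigma$ in place of $T$ gives the corresponding variance under $Q\otimes\tilde\Sigma$. Therefore $(G^i,U^i)_{i\le n}$ is feasible for $d_+(Q\otimes\tilde\Sigma,Q\otimes\Sigma)$. By symmetry, $d_\star(Q\otimes\tilde\Sigma,Q\otimes\Sigma)\le d_\star(\tilde\Sigma,\Sigma)$. Apply Theorem 2.2 in dimension $np$, the bound $\mathsf D\le1$, and Theorem 2.1. ∎

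*Proof of Proposition 2.5.* For part (a), we may assume $d_2>0$. Put $\eta=d_2^{2/3}$. For $x\ge0$,
$$
(x+d_2)^2\le(1+\eta)x^2+(1+1/\eta)d_2^2\le(1+\eta)^2x^2+2\eta^2.
$$
So $U=\eta G+\sqrt2\,\eta\zeta$ is feasible for $d_+(\tilde\Sigma,\Sigma)$. The other direction is the same, since $\tilde\Sigma_{jj}\le4$.

For part (b), let $p\equiv2\pmod4$ be large, let $\alpha=100/p^2$, and set
$$
G_j=\xi_1\cos(2\pi j/p)+\xi_2\sin(2\pi j/p),\qquad\tilde G_j=\sqrt{1-\alpha^2}\,G_j+(-1)^j\alpha\,\xi_3.
$$
For $v\in\mathcal V$, we have $|v|^2_{\tilde\Sigma}-|v|_\Sigma^2=\mathcal O(\alpha^2)$. Either $|v|_\Sigma\gtrsim1/p$, or $v=e_j+e_{j+p/2}$ and both variances vanish. Hence $d_2\lesssim p^{-3}$.

Any standardized Gaussian pair can be written as $(c\zeta_1+c'\zeta_2,\,c\zeta_1-c'\zeta_2)$, where $2c$ and $2c'$ are the standard deviations of its sum and difference. This couples corresponding bivariate marginals with $L^2$ error at most $d_2$ in each coordinate. By Theorem 2.2, their rectangle distances are $\mathcal O(p^{-3})$.

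Let $\varrho=(\xi_1^2+\xi_2^2)^{1/2}$, and let $\Psi$ be its distribution function, which has a Lipschitz derivative. Clearly $\max_jG_j\le\varrho$. Keeping only the indices with $(-1)^j\xi_3\ge0$ gives
$$
\max_j\tilde G_j\ge\sqrt{1-\alpha^2}\cos(2\pi/p)\,\varrho+\alpha|\xi_3|\ge(1-20p^{-2})\varrho+\alpha|\xi_3|.
$$
A Taylor expansion of $\Psi$ at 1 now yields
$$
\mathbf P(\max_jG_j\le1)-\mathbf P(\max_j\tilde G_j\le1)\ge\Psi'(1)\big(100\,\mathbf E|\xi_3|-20\big)p^{-2}-\mathcal O(p^{-4})\gtrsim p^{-2}.\qquad∎
$$

## 9. Statement on AI use

This paper, including its proofs, was produced by an AI system. The proofs have not been refereed or formally verified.
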